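\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\osc}{osc}

\title{Complete Optimal Transport Plots: Necessary and Sufficient Conditions for Concentration on the Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-Q plots and potential plots built from optimal transport (OT) or entropic optimal transport (EOT) compare two samples in $\R^d$. Singha, Kratz and Vadlamani showed that, after trimming to a fixed compact set, these plots approach the diagonal exactly when the two distributions agree. We study the complete plots, from which no point is removed. For arbitrary distributions, the complete OT and EOT potential plots approach the diagonal almost surely if and only if the distributions agree and have a finite moment of order $(d+1)/2$. For the EOT Q-Q plot the exact order is $(d+3)/2$. No moment condition suffices for the OT Q-Q plot: for spherically symmetric distributions with full support and $d\ge2$, we find the exact condition, which requires tails lighter than doubly exponential and excludes the Gaussian.
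\end{abstract}

{\it Keywords:} Q-Q plots; potential plots; optimal transport; entropy regularisation; uniform strong law; moment conditions; extreme observations

\section{Introduction}

A Q-Q plot is often read from its ends. Points that leave the diagonal there are taken as signs of outliers or of unequal tails. This reading presupposes that the ends stay near the diagonal when the two samples do have the same distribution.

Multivariate Q-Q plots were proposed by \citet{Easton1990}, through optimal matching, and by \citet{Dhar2014}, through geometric quantiles. \citet{SKV2024} transport one uniform sample on the unit ball to each of the two data sets, following the notion of quantile in \citet{Chernozhukov2017} and \citet{Hallin2021}. They then plot the two maps, or the two potentials, against each other. Their Theorems 3.2 (OT, convex supports) and 3.4 (EOT, finite second moments) state that the plots concentrate on the diagonal if and only if the distributions are equal. In both theorems a compact set is fixed in advance, and the reference points or observations outside it are discarded. Their experiments display all the points, and so are not covered by these theorems.

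Other consistency results do not, to our knowledge, cover the complete plots either. For OT maps, \citet{Ghosal2022} and \citet{Segers2022} prove local uniform convergence under weak assumptions, but their global statements require a map with bounded range. \citet{DM2023} prove stability of potentials for targets with a moment of order greater than $d$, in which case the potentials are H\"older continuous by Morrey's inequality. \citet{Ford2026} quantifies the non-uniqueness of potentials, and \citet{GMS2026} obtain fast $L^1$ rates and a central limit theorem for smooth, strongly convex potentials with bounded gradient. For EOT, limit theorems in uniform norms are known for compact supports \citep{Goldfeld2024,GLN2022}, and \citet{Ma2026} build a two-sample test on this theory. For unbounded supports there are stability results for couplings and potentials in weaker topologies \citep{GNB2022,NW2023}, and integrated error bounds for sub-Gaussian distributions \citep{Werenski2023}.

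This paper determines when the trimming can be dropped. The results are as follows.
\begin{itemize}
\item[(i)] The complete OT potential plot concentrates almost surely, uniformly over the choice of empirical potentials, if and only if the distributions agree and have a moment of order $(d+1)/2$ (Theorem~\ref{thm:OTpot}). No density, convex support or regularity of the transport map is assumed.
\item[(ii)] For spherically symmetric distributions with full support and $d\ge2$, we give a necessary and sufficient tail condition for the complete OT Q-Q plot (Theorem~\ref{thm:OTQQ}). For two standard Gaussian samples of size $n$, this plot has points at a distance of order $\sqrt{\log n}$ from the diagonal.
\item[(iii)] For every regularisation parameter, the exact moment orders for the complete EOT potential plot and EOT Q-Q plot are $(d+1)/2$ and $(d+3)/2$ (Theorem~\ref{thm:EOT}).
\end{itemize}

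The exponent arises because a cap of depth $s$ in the unit ball has volume of order $s^{(d+1)/2}$. The hardest part is sufficiency in (i), since the population potential may then be unbounded. We compare the two empirical potentials directly, on one dyadic shell of the ball at a time. Two familiar ideas enter. One is that monotonicity turns integral bounds on a transport map into pointwise bounds, as in \citet{BJR2007} and \citet{GHO2018}. The other is to test against a truncation of the difference of two solutions, as in the level-set method of De Giorgi and Stampacchia.

\vspace{1ex}
{\it Notation:} Throughout, $q=(d+1)/2$. The Euclidean norm is $|\cdot|$, and $\hat x=x/|x|$. The open unit ball is $B$, its closure is $\bar B$, and $\mu$ is the uniform distribution on $B$. The class $\cP_p$ consists of the distributions on $\R^d$ with a finite moment of order $p$. A number is dyadic if it is an integer power of $2$. Given $n$, we write $m$ for the dyadic integer with $m\le n<2m$. We put $\osc f=\sup f-\inf f$ and $D_h^2\varphi(u)=\varphi(u+h)+\varphi(u-h)-2\varphi(u)$. The positive constants $c,C$ may change from line to line and never depend on $n$.

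\vspace{1ex}
{\it Structure of the paper:} Section~\ref{sec:prelim} contains the definitions and the preliminary lemmas. The OT plots are treated in Section~\ref{sec:OT} and the EOT plots in Section~\ref{sec:EOT}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes.

\section{Background and preliminaries on empirical maps and potentials}\label{sec:prelim}

Let $(X_i)$, $(Y_i)$ and $(U_j)$ be three independent i.i.d.\ sequences with distributions $\nu_X$, $\nu_Y$ and $\mu$. At stage $n$ we use the first $n$ terms of each. We call the $X_i$ and $Y_i$ observations, and the $U_j$ reference points. Objects defined for $X$ are defined in the same way for $Y$, and their dependence on $n$ is usually suppressed.

\subsection{Optimal transport}

\begin{theorem}[\citealp{Brenier1991,McCann1995}]\label{thm:BM}
For every distribution $\nu$ on $\R^d$ there is exactly one convex function $\varphi_\nu:B\to\R$ with $\varphi_\nu(0)=0$ whose gradient pushes $\mu$ forward to $\nu$.
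\end{theorem}

\begin{definition}[Empirical OT map and potential]
Let the permutation $\pi$ maximise $\sum_j\ip{U_j}{X_{\pi(j)}}$, and set $T_X(U_j)=X_{\pi(j)}$. A dual solution is a pair $a,b\in\R^n$ with $a_j+b_i\ge\ip{U_j}{X_i}$ for all $i,j$, and equality when $i=\pi(j)$. The corresponding potential is
\[
\varphi_X(u)=\max_{i\le n}\{\ip{u}{X_i}-b_i\},\qquad u\in\R^d .
\]
\end{definition}

Dual solutions exist by linear programming duality, but need not be unique up to a constant. Each satisfies $\varphi_X(U_j)=a_j$ and $T_X(U_j)\in\partial\varphi_X(U_j)$. We also write $T^0_X=T_X$ and $\varphi^0_X=\varphi_X$.

\subsection{Entropy regularised optimal transport}

Fix $\veps>0$. By \citet{Sinkhorn1964}, there is a unique doubly stochastic matrix of the form $P_{ji}=\exp\{(\ip{U_j}{X_i}-a_j-b_i)/\veps\}$.

\begin{definition}[Empirical EOT map and potential; \citealp{PNW2021}]
We set
\[
\varphi^\veps_X(u)=\veps\log\sum_{i\le n}e^{(\ip{u}{X_i}-b_i)/\veps},\qquad T_X^\veps=\nabla\varphi_X^\veps .
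\]
\end{definition}

This potential is convex and unique up to a constant. It satisfies $\varphi^\veps_X(U_j)=a_j$ and $T^\veps_X(U_j)=\sum_iP_{ji}X_i$.

\subsection{The reference sample near the sphere}

For a unit vector $\theta$ and $0<s\le32$, define the cap $\cC(\theta,s)=\{u\in\bar B:\ip{u}{\theta}\ge1-s\}$. With constants depending only on $d$, and for all $\lambda>0$,
\begin{equation}\label{eq:cap}
cs^q\le\mu(\cC(\theta,s))\le Cs^q,\qquad \int e^{-\lambda(1-\ip{u}{\theta})}\,d\mu(u)\le C\lambda^{-q}.
\end{equation}
Every $u\in\cC(\theta,s)$ satisfies $|u-\theta|\le\sqrt{2s}$.

\begin{definition}
The cap $\cC(\theta,s)$ is \emph{filled} if every convex $D\subset\cC(\theta,s)$ with $\mu(D)\ge(ms^q)^{-1/(2d)}s^q$ contains at least $m\mu(D)/4$ of the points $U_1,\dots,U_m$.
\end{definition}

\begin{lemma}\label{lem:filled}
(i) A given cap $\cC(\theta,s)$ is filled outside an event of probability at most $C(ms^q)^{-2}$.

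(ii) Let $\nu_X\in\cP_q$. Almost surely, $\max_{i\le n}|X_i|=o(n^{1/q})$ and, for all large $n$, the cap $\cC(\hat X_i,s)$ is filled for every $i\le n$ with $X_i\neq0$ and every dyadic $s\in[1/|X_i|,32]$.
\end{lemma}

\begin{proof}
(i) We may assume $N=ms^q\ge1$. Enclose the cap in a box with one side $s$ and $d-1$ sides $2\sqrt{2s}$, and divide each side into $k$ equal parts. The boundary of a convex subset meets at most $Ck^{d-1}$ of the $k^d$ small boxes. Take $k=\lceil C'N^{1/(2d)}\rceil$ with $C'$ large. For every $D$ as in the definition, the small boxes contained in $D$ then carry at least half of $\mu(D)$. A small box contained in $\bar B$ has expected count at least $c\sqrt N$. By the Chernoff bound, all such boxes receive at least half their expected count, except with probability $C\sqrt Ne^{-c\sqrt N}\le CN^{-2}$.

(ii) The first claim is the standard consequence of $\E|X_1|^q<\infty$. For the second, condition on the observations, apply (i), and sum over $s$ and $i\le2m$. The total failure probability over all dyadic $m$ is at most
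\[
\sum_m2m\,\E\min\{1,C(|X_1|^q/m)^2\}\le C\,\E|X_1|^q<\infty .
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Monotone pairs in the ball}

Two pairs $(u,y)$ and $(v,z)$ are \emph{monotone} if $\ip{y-z}{u-v}\ge0$. Any two pairs in the subdifferential of a convex function are monotone. For $u\in\bar B$ put
\[
\sigma(u,y)=|y|-\ip{u}{y}=\max_{v\in\bar B}\ip{y}{v-u}.
\]
This is a nonnegative sublinear function of $y$.

\begin{lemma}\label{lem:pair}
Let $u,v\in\bar B$ and let $(u,y),(v,z)$ be monotone. If $\sigma(u,y)>0$ and $\sigma(v,y)\le\sigma(u,y)/2$, then
\[
|z|\ge|y|/16\qquad\text{or}\qquad256\,|z|\,\sigma(v,z)\ge|y|\,\sigma(u,y).
\]
\end{lemma}

\begin{proof}
Let $s=\sigma(u,y)/|y|$. Monotonicity gives $\ip{z}{v-u}\ge\ip{y}{v-u}\ge|y|s/2$, so $z\ne0$. Let $s_1=\sigma(v,z)/|z|$. We have $|u-\hat y|\le\sqrt{2s}$, $|v-\hat y|\le\sqrt s$ and $|v-\hat z|\le\sqrt{2s_1}$. Hence
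\[
\ip{\hat z}{v-u}\le\ip{\hat y}{v-u}+|\hat z-\hat y|\,|v-u|\le4s+4\sqrt{ss_1}.
\]
If $|z|<|y|/16$, these inequalities give $|y|s/4\le4|z|\sqrt{ss_1}$. Squaring yields the second alternative.
\end{proof}

\begin{lemma}\label{lem:slack}
There is $C_0=C_0(d)$ with the following property. Let $u\in\bar B$, $y\ne0$ and $s=\sigma(u,y)/|y|$, and let $(u,y),(U_1,g_1),\dots,(U_n,g_n)$ be pairwise monotone. Suppose that $ms^q\ge C_0$, that $\theta$ is a unit vector with $|\hat y-\theta|\le3\sqrt s$, and that $\cC(\theta,s')$ is filled for all dyadic $s'\in[s,32]$. Then
\[
\sigma(u,y)\le C_0M,\qquad\text{where } M=\Big(\frac1n\sum_j|g_j|^q\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Note that $s\le2$. For $v\in\cC(\hat y,s/2)$,
\[
1-\ip v\theta=1-\ip{v}{\hat y}+\ip{v-\hat y}{\hat y-\theta}+\tfrac12|\hat y-\theta|^2\le8s .
\]
Thus $\cC(\hat y,s/2)$ lies in the filled cap $\cC(\theta,s')$ with $s'\in[8s,16s)$ dyadic. If $C_0$ is large, it therefore contains at least $cns^q$ reference points. One of them, $U_j$, has $|g_j|\le CM/s$, where $C$ does not depend on $C_0$.

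Suppose that $\sigma(u,y)>C_0M$, with $C_0\ge256C$. Then $|g_j|\le|y|/256$. By Lemma~\ref{lem:pair}, $\sigma(U_j,g_j)\ge\sigma(u,y)$, and so $s_1=\sigma(U_j,g_j)/|g_j|\ge256s$. Moreover,
\[
|\hat g_j-\theta|\le\sqrt{2s_1}+\sqrt s+3\sqrt s\le3\sqrt{s_1}.
\]
The pair $(U_j,g_j)$ thus satisfies the hypotheses and violates the conclusion, with $s_1$ in place of $s$. Iterating gives arbitrarily large values of $s$, which contradicts $s\le2$.
\end{proof}

\subsection{Dominant observations}

We use the following theorem of \citet{Kesten1971}: if $W_1,W_2,\dots$ are positive i.i.d.\ variables with infinite mean, then $\limsup_nW_n/(W_1+\dots+W_{n-1})=\infty$ almost surely.

\begin{lemma}\label{lem:kesten}
Suppose that $\nu_X$ and $\nu_Y$ are not both in $\cP_p$. Almost surely, after possibly exchanging the names of the samples, there is a subsequence along which $|X_n|/L\to\infty$, where
\[
L^p=n+\sum_{i<n}|X_i|^p+\sum_{i\le n}|Y_i|^p .
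\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{i\le n}(1+|X_i|^p+|Y_i|^p)$ and fix an integer $A\ge1$. By Kesten's theorem, $\max(|X_n|,|Y_n|)^p>AS_{n-1}$ infinitely often. L\'evy's conditional Borel--Cantelli lemma gives
\[
\sum_n\big[\nu_X(|x|^p>AS_{n-1})+\nu_Y(|x|^p>AS_{n-1})\big]=\infty\quad\text{a.s.}
\]
Consider the event that one of $|X_n|^p,|Y_n|^p$ exceeds $AS_{n-1}$ and the other is at most $S_{n-1}$. Since $X_n,Y_n$ are independent and $S_{n-1}\to\infty$, the conditional probabilities of these events also have a divergent sum. Hence they occur infinitely often. When the event occurs with $X_n$ the larger, $|X_n|^p/L^p\ge A/3$. Let $A\to\infty$.
\end{proof}

The next lemma says that, with probability bounded below, a dominant observation strongly prefers a single reference point.

\begin{lemma}\label{lem:outlier}
Let $\theta$ be a unit vector, $\omega=n^{-1/q}$ and $s_j=1-\ip{U_j}{\theta}$. There are $c,C$ depending only on $d$ and, for large $n$, an event $E_n(\theta)$ of probability at least $c$, determined by the reference points, on which the following holds after relabelling so that $s_1\le s_2\le\cdots$.
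\begin{itemize}
\item[(i)] $s_2\ge2\omega$ and $\sum_je^{-s_j/\omega}\le C$.
\item[(ii)] Let $\chi$ be any convex function with subgradients $g_j$ at $U_j$ such that $\sum_j|g_j|^q\le3L^q$. Let $x=|x|\theta$ with $|x|\ge CL$, and put $\ell_j=\ip{U_j}{x}-\chi(U_j)$. Then
\[
|\chi(U_1)-\chi(U_2)|\le CL\omega,\qquad\ell_1-\ell_j\ge|x|s_j/4\quad(j\ge2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the Poisson approximation, the probability that $s_1\le\omega$ and $2\omega\le s_2\le3\omega$ has a positive limit. Let $E_n(\theta)$ require in addition that $\sum_je^{-s_j/\omega}\le A$ and that $\cC(\theta,s)$ be filled (in the original labelling) for all dyadic $s\in[A\omega,32]$. By \eqref{eq:cap}, Markov's inequality and Lemma~\ref{lem:filled}(i), the probability stays bounded below if $A=A(d)$ is large. We also take $A\ge3$ and $A^q\ge2C_0$. Then (i) holds.

For (ii), let $k\in\{1,2\}$ and $y=g_k$, so that $|y|\le3L$. We claim that
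\[
\big|y-|y|\theta\big|\le CL\sqrt\omega .
\]
Assume $y\ne0$ and let $s=\sigma(U_k,y)/|y|$. Then $|\hat y-\theta|\le\sqrt{2s}+\sqrt{6\omega}$. If $s\le A\omega$, the claim follows at once. Otherwise $|\hat y-\theta|\le3\sqrt s$, and Lemma~\ref{lem:slack} gives $|y|s\le CL\omega$. Then $|y|\sqrt s\le CL\sqrt\omega$, and the claim follows again. Consequently, for every $j$,
\[
\chi(U_k)-\chi(U_j)\le\ip{y}{U_k-U_j}\le3Ls_j+CL\sqrt\omega\,(\sqrt{6\omega}+\sqrt{2s_j})\le CL(s_j+\omega).
\]
This proves the first inequality. For $j\ge2$ it also gives $\ell_1-\ell_j\ge|x|s_j/2-CLs_j$, which proves the second.
\end{proof}

\section{Concentration of the complete OT plots}\label{sec:OT}

\begin{definition}[Complete plots]
Let $\veps\ge0$, and shift each potential so that its minimum over the reference points is zero. The complete potential plot consists of all $n$ points $(\varphi_X^\veps(U_j),\varphi_Y^\veps(U_j))$. The complete Q-Q plot has $d$ panels, the $k$-th of which shows the $k$-th coordinates of all $n$ pairs $(T_X^\veps(U_j),T_Y^\veps(U_j))$. Their deviations from the diagonal are
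\[
\Gamma_n^\veps=\max_{j\le n}|\varphi_X^\veps(U_j)-\varphi_Y^\veps(U_j)|,\qquad\Delta_n^\veps=\max_{j\le n}|T_X^\veps(U_j)-T_Y^\veps(U_j)| .
\]
In $\Gamma_n^0$ we also take the supremum over all dual solutions.
\end{definition}

A plot eventually lies in every strip around the diagonal exactly when its deviation tends to zero. With our normalisation, $\max_j|\varphi^\veps_X(U_j)-\varphi^\veps_Y(U_j)|$ lies between one half of the oscillation of $\varphi^\veps_X-\varphi^\veps_Y$ over the reference points and the whole of it. We may therefore choose additive constants freely in the proofs.

\begin{rem}\label{rem:01}
By the Hewitt--Savage law, $\limsup\Gamma_n^\veps$ and $\limsup\Delta_n^\veps$ are almost surely constant. Suppose that, given the observations, a deviation exceeds a level tending to infinity with probability at least $c$ along some subsequence. By the reverse Fatou lemma, its upper limit is infinite with positive probability, and hence almost surely.
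\end{rem}

\subsection{The potential plot}

\begin{theorem}\label{thm:OTpot}
Let $\nu_X,\nu_Y$ be arbitrary distributions on $\R^d$, $d\ge1$. Then $\Gamma_n^0\to0$ almost surely if and only if $\nu_X=\nu_Y\in\cP_{(d+1)/2}$. More precisely, almost surely:
\begin{itemize}
\item[(a)] if $\nu_X,\nu_Y$ are not both in $\cP_q$, then $\limsup\Gamma_n^0=\infty$;
\item[(b)] if both are in $\cP_q$ and $\nu_X\ne\nu_Y$, then $\liminf\Gamma_n^0>0$;
\item[(c)] if $\nu_X=\nu_Y\in\cP_q$, then $\Gamma_n^0\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of (a).} Condition on the observations and take the subsequence of Lemma~\ref{lem:kesten} with $p=q$. Put $x=X_n$, and note that $|x|\omega\ge|x|/L\to\infty$. Work on $E_n(\hat x)$. Given a dual solution, let $\chi(u)=\max_{i<n}\{\ip{u}{X_i}-b_i\}$. When $\pi(j)\ne n$, we have $\chi(U_j)=a_j$ and $T_X(U_j)\in\partial\chi(U_j)$. At the remaining reference point, the subgradients of $\chi$ have norm at most $L$. Lemma~\ref{lem:outlier} gives
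\[
\ell_1-\max_{j\ge2}\ell_j\ge|x|\omega/2 .
\]
The index $j$ with $\pi(j)=n$ has $\ell_j\ge b_n$, and all the others have $\ell_j\le b_n$. Therefore $\pi(1)=n$. We obtain another dual solution by giving $b_n$ any value in $[\max_{j\ge2}\ell_j,\ell_1]$ and setting $a_1=\ip{U_1}{x}-b_n$. So $a_1-a_2$ ranges over an interval of length at least $|x|\omega/2$, and $\Gamma_n^0\ge|x|\omega/8$. Remark~\ref{rem:01} gives (a).

\medskip
\emph{Step 2: an a priori bound, and proof of (b).} From now on both distributions are in $\cP_q$. We work on the almost sure event where Lemma~\ref{lem:filled}(ii) holds for both samples, the three empirical measures converge weakly, and the empirical $q$-th moments converge. All estimates are uniform over the dual solutions.

There is a constant $\beta\ge1$ such that, for large $n$ and $\varphi\in\{\varphi_X,\varphi_Y\}$,
\begin{equation}\label{eq:apriori}
\sigma(u,y)\le\beta\qquad\text{for all }u\in\bar B,\ y\in\partial\varphi(u).
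\end{equation}
Indeed, by sublinearity it suffices to treat the case where $y$ is an observation. If $\sigma(u,y)>1$, then $s=\sigma(u,y)/|y|>1/|y|$. Since $|y|=o(n^{1/q})$, Lemma~\ref{lem:slack} applies with $\theta=\hat y$ and with $g_j$ the observation matched to $U_j$. This proves \eqref{eq:apriori}.

The bound has two immediate consequences. First, $|y|\le\beta/(1-|u|)$ when $u\in B$. Second, $|y|\le\beta$ whenever $\ip yu\le0$, so that
\begin{equation}\label{eq:radial}
\varphi(u)\ge\varphi(\lambda u)-\beta|u-\lambda u|\qquad(u\in\bar B,\ 0\le\lambda\le1).
\end{equation}

Normalise by $\varphi_X(0)=\varphi_Y(0)=0$. The functions $\varphi_X$ are equi-Lipschitz on compact subsets of $B$. Any subsequence has a further subsequence along which they converge locally uniformly to a convex function, and $n^{-1}\sum_j\delta_{(U_j,T_X(U_j))}$ converges to a coupling of $\mu$ and $\nu_X$. This coupling is carried by the subdifferential of the limit. By Theorem~\ref{thm:BM},
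\begin{equation}\label{eq:interior}
\varphi_X\to\varphi_{\nu_X}\quad\text{and}\quad\varphi_Y\to\varphi_{\nu_Y}\quad\text{locally uniformly on }B .
\end{equation}
If $\nu_X\ne\nu_Y$, the two limits differ by a nonconstant continuous function. The reference points are dense in $B$, so (b) follows.

\medskip
\emph{Step 3: the conjugate functions.} Assume now that $\nu_X=\nu_Y=\nu$. Define
\[
\psi_X(x)=\max_{u\in\bar B}\{\ip ux-\varphi_X(u)\},\qquad H_X(x)=|x|-\psi_X(x),
\]
and put $f=\varphi_X-\varphi_Y$ and $g=\psi_Y-\psi_X=H_X-H_Y$.

If $u\in\partial\psi_X(x)$, then $x$ is the sum of an element of $\partial\varphi_X(u)$ and an element of the normal cone of $\bar B$ at $u$. Since $\sigma(u,\cdot)$ vanishes on this cone, $\sigma(u,x)\le\beta$. Hence, for each unit vector $\theta$, almost every $\lambda>0$ and $u\in\partial\psi_X(\lambda\theta)$, and for almost every $x$,
\begin{equation}\label{eq:H}
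\frac{d}{d\lambda}H_X(\lambda\theta)=\frac{\sigma(u,\lambda\theta)}{\lambda}\in\Big[0,\frac\beta\lambda\Big],\qquad|\nabla H_X(x)|\le\sqrt{2\beta/|x|}.
\end{equation}
The same holds for $H_Y$.

Let $x=T_X(U_j)$ and $U_j+h\in\bar B$. We have $\psi_X(x)=\ip{U_j}{x}-\varphi_X(U_j)$ and $\psi_Y(x)\ge\ip{U_j+h}{x}-\varphi_Y(U_j+h)$. Also $\ip hx\ge\varphi_X(U_j)-\varphi_X(U_j-h)$. Therefore
\begin{equation}\label{eq:gain}
g(T_X(U_j))\ge f(U_j+h)-D_h^2\varphi_X(U_j).
\end{equation}
Taking $h=0$, and then exchanging the samples, gives
\begin{equation}\label{eq:order}
g(T_Y(U_j))\le f(U_j)\le g(T_X(U_j)).
\end{equation}

\medskip
\emph{Step 4: scales and sampling estimates.} Fix the exponents
\[
k_1=4d+4,\qquad k_2=(k_1+5)q+(d+1)(k_1+q)+k_1+1,\qquad\alpha=\frac1{4d(k_1+k_2)} .
\]
For dyadic $\delta\le1$ with $N=m\delta^q\ge1$, set
\[
\tau=\max\{N^{-\alpha},\delta^\alpha\},\qquad r=\frac{\tau}{2\delta},\qquad R=\frac{\tau^{-k_1}}{\delta},\qquad\rho=\tau^{k_1+q}.
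\]
Thus both $N^{-1}$ and $\delta$ are at most $\tau^{1/\alpha}$. Let $S(\delta)=\max_{|u|\le1-\delta}f(u)$. We shall show that there is $\tau_0>0$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:key}
S(\delta/2)\le S(\delta)+4\tau\qquad\text{whenever }\tau\le\tau_0 .
\end{equation}
The constants below depend only on $d$ and $\nu$, and $\tau_0$ is decreased finitely many times. In particular, we assume $\beta\delta\le\tau/2$. Two sampling estimates are needed.

\smallskip
(A) \emph{If $Z$ is an observation with $|Z|>r$, then every convex $D\subset\cC(\hat Z,13\beta/r)$ with $\mu(D)\ge\tau^{k_2}\delta^q$ contains at least $m\mu(D)/4$ reference points.}

To see this, take a dyadic $s\in[13\beta/r,26\beta/r)$. It lies in $[1/|Z|,32]$, so $\cC(\hat Z,s)$ is filled. Since $\delta\le s\le C\delta/\tau$,
\[
(ms^q)^{-1/(2d)}s^q\le C\tau^{2(k_1+k_2)-q}\delta^q\le\tau^{k_2}\delta^q .
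\]

For the second estimate, partition $\{r<|x|\le R\}$ into \emph{boxes}. Cut the radii into consecutive intervals of length $\rho r$, the last possibly shorter, and cut the unit sphere by a grid of cubes of diameter $\rho R^{-1/2}$. These boxes are deterministic. By \eqref{eq:H}, the oscillation of $g$ on each of them is at most $C\rho$.

\smallskip
(B) \emph{Almost surely, for all large $n$ and all $\delta$ as above, the numbers of $X_i$ and of $Y_i$ in any box differ by at most $N^{3/4}$.}

Fix $m$ and $\delta$. By Kolmogorov's maximal inequality, summed over the boxes, the probability of a violation for some $n<2m$ is at most
\[
4mN^{-3/2}\nu(|x|>r)\le4N^{-1/2}\delta^{-q}\,\nu\big(|x|>N^{-\alpha}/(2\delta)\big).
\]
For each $\delta$ and each integer $l\ge0$, at most one dyadic $m$ has $2^l\le N<2^{l+1}$. Moreover, $\sum_\delta\delta^{-q}\nu(|x|>a/\delta)\le Ca^{-q}\E|X_1|^q$ for every $a>0$. The sum of all the failure probabilities is therefore at most $C\sum_l2^{-l/2+\alpha ql}$, which is finite. This proves (B).

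\smallskip
Now put $t=S(\delta)$ and $\Theta(v)=\min\{(v-t-2\tau)_+,3\tau\}$. Since both matchings are bijections,
\begin{equation}\label{eq:E}
\cE:=\sum_{i\le n}\big[\Theta(g(X_i))-\Theta(g(Y_i))\big]=\sum_{j\le n}\big[\Theta(g(T_X(U_j)))-\Theta(g(T_Y(U_j)))\big].
\end{equation}
We bound $\cE$ from above through the first sum, and from below through the second.

\medskip
\emph{Step 5: the upper bound $\cE\le C\tau^{k_1}N$.} Given $x$, take $u\in\partial\psi_Y(x)$ and use $(1-\delta)u$ as a competitor in $\psi_X(x)$. By \eqref{eq:radial}, $g(x)\le f((1-\delta)u)+\delta(|x|+\beta)$. Hence
\begin{equation}\label{eq:inner}
g(x)\le t+\tau\qquad\text{for }|x|\le r ,
\end{equation}
and observations of norm at most $r$ do not contribute to $\cE$. The number of observations of norm greater than $R$ is at most $CmR^{-q}\le C\tau^{k_1}N$.

Call an observation $Z$ \emph{active} if $r<|Z|\le R$ and $g(Z)>t+2\tau$. We show that few boxes contain an active observation. If $Z$ is active, then \eqref{eq:inner} and the monotonicity of $H_Y$ along rays give $H_X(Z)-H_X(r\hat Z)>\tau$. Since $\tau^2\log(R/r)<\tau$, \eqref{eq:H} provides $\lambda\in[r,R]$ and $u\in\partial\psi_X(\lambda\hat Z)$ with $\sigma(u,\lambda\hat Z)\ge\tau^2$.

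Let $U_j$ lie in the cap $D_Z=\cC(\hat Z,\tau^2/(2R))$. The pairs $(u,\lambda\hat Z)$ and $(U_j,T_X(U_j))$ are monotone, because $U_j\in\partial\psi_X(T_X(U_j))$. Also $\sigma(U_j,\lambda\hat Z)\le\tau^2/2$. Lemma~\ref{lem:pair} and \eqref{eq:apriori} give
\[
|T_X(U_j)|\ge c\tau^2r .
\]
By the moment bound, at most $Cm(\tau^2r)^{-q}$ indices $j$ satisfy this inequality. By (A), each $D_Z$ contains at least $cm(\tau^2/R)^q$ reference points. So a maximal disjoint family of the caps $D_Z$ has at most $C\tau^{-(k_1+5)q}$ members.

The direction of every active observation is within $2\tau R^{-1/2}$ of the pole of one of these members. A ball of that radius meets at most $C\rho^{-d}$ grid cubes, and there are at most $C\rho^{-1}\tau^{-k_1-1}$ radial intervals. Thus at most $C\tau^{-k_2}$ boxes contain an active observation.

On each of these boxes, replace $\Theta\circ g$ by one of its values and apply (B). The error is at most $C\rho$ per observation, and at most $Cmr^{-q}\le C\tau^{-q}N$ observations are involved. Since $N^{-1/4}\le\tau^{k_1+k_2}$, we obtain
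\begin{equation}\label{eq:upper}
\cE\le C\tau^{k_1}N+C\tau^{-k_2}N^{3/4}+C\rho\tau^{-q}N\le C\tau^{k_1}N .
\end{equation}

\medskip
\emph{Step 6: a lower bound when \eqref{eq:key} fails.} Suppose that $S(\delta/2)>t+4\tau$. For some unit vector $\theta$, the segment from $(1-\delta)\theta$ to $(1-\delta/2)\theta$ then contains a subsegment $[z,z']$, directed outwards, with
\[
f(z)=t+3\tau,\qquad f(z')=t+4\tau,\qquad t+3\tau\le f\le t+4\tau\ \text{ on }[z,z'] .
\]
Introduce coordinates $w=(w_1,w')$ by $u=(1-\delta+\delta w_1)\theta+\sqrt\delta\,w'$, with $w'\perp\theta$. The ball $\bar B$ contains $\{-1\le w_1\le7/8,\ |w'|\le1/3\}$. By \eqref{eq:apriori}, on the smaller set $\{-1/4\le w_1\le3/4,\ |w'|\le1/4\}$ every subgradient of $\varphi_X$ or $\varphi_Y$ has norm at most $12\beta$ as a linear form in $w$.

Let $J=\lceil\tau^{-2}\rceil$, $h=(z'-z)/J$, $z_l=z+lh$ and
\[
G(u)=f(u+h)-f(u)-D_h^2\varphi_X(u).
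\]
Both the first and the second differences telescope, so $\sum_{l=0}^{J-1}G(z_l)\ge\tau-12\beta/J\ge\tau/2$. Hence $G(z_l)\ge\tau^3/4$ for some $l$. Let $D$ be the ball of radius $\tau^4$ around $z_l$ in the coordinates $w$. It is convex, and $\mu(D)\ge c\tau^{4d}\delta^q$. By the Lipschitz bound,
\[
G\ge\tau^3/8\quad\text{and}\quad t+2\tau\le f\le t+\tfrac92\tau\qquad\text{on }D .
\]
By \eqref{eq:gain} and \eqref{eq:order}, each $U_j\in D$ contributes at least $\tau^3/8$ to the second sum in \eqref{eq:E}. All other terms of that sum are nonnegative by \eqref{eq:order}.

It remains to count the reference points in $D$. By \eqref{eq:radial} for $\varphi_Y$, we have $\varphi_X(z')-\varphi_X(z)\ge\tau-\beta\delta\ge\tau/2$. Choose an observation $X_i\in\partial\varphi_X(z')$. Then $\ip{X_i}{z'-z}\ge\tau/2$, so $|X_i|\ge\tau/\delta>r$. For $v\in D$,
\[
\sigma(v,X_i)=\sigma(z',X_i)+\ip{X_i}{z'-v}\le\beta+12\beta .
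\]
Thus $D\subset\cC(\hat X_i,13\beta/r)$, and (A) gives $\cE\ge c\tau^{4d+3}N$. As $k_1=4d+4$, this contradicts \eqref{eq:upper} for small $\tau$. We have proved \eqref{eq:key}.

\medskip
\emph{Step 7: summation over the shells.} Fix a small dyadic $\delta_0$ and a large $N_0$. Apply \eqref{eq:key} to all dyadic $\delta\le\delta_0$ with $m\delta^q\ge N_0$. The corresponding values of $\tau$ sum to at most $C(\delta_0^\alpha+N_0^{-\alpha})$. The remaining shell has thickness at most $(N_0/m)^{1/q}$, and $f$ has Lipschitz constant $o(n^{1/q})$. Therefore
\[
\max_{\bar B}f\le S(\delta_0)+C(\delta_0^\alpha+N_0^{-\alpha})+o(1).
\]
By \eqref{eq:interior}, $S(\delta_0)\to0$. Letting $\delta_0\to0$ and $N_0\to\infty$ gives $\limsup\max_{\bar B}f\le0$. Exchanging the samples gives $\max_{\bar B}|f|\to0$, which proves (c).
\end{proof}

\subsection{The Q-Q plot}

In this subsection $d\ge2$, and $\nu_X$ is spherically symmetric with support $\R^d$. Let
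\[
Q(p)=\inf\{t\ge0:\nu_X(|x|>t)\le p\},\qquad0<p\le1 .
\]
This function is continuous and nonincreasing, with $Q(1)=0$ and $Q(0+)=\infty$. The map $T(u)=Q(1-|u|^d)\hat u$ pushes $\mu$ forward to $\nu_X$. Its truncation
\[
T_n(u)=Q\big(\max\{1-|u|^d,n^{-3}\}\big)\,\hat u,\qquad u\in\R^d,
\]
with $T_n(0)=0$, is the gradient of a radial convex $C^1$ function $\phi_n$.

\begin{lemma}\label{lem:graph}
Suppose that $Q(p)=O(\log(1/p))$ as $p\to0$, and let $\gamma=1/(20d(d+2))$. Almost surely, for all large $n$ and every $j\le n$, there is $v\in\R^d$ with $|v-U_j|\le n^{-\gamma}$ and $|T_n(v)-T_X(U_j)|\le n^{-\gamma}$.
\end{lemma}

\begin{proof}
We may write $X_i=T(V_i)$ with $V_i$ i.i.d.\ of law $\mu$. By the Borel--Cantelli lemma, eventually $X_i=T_n(V_i)$ for all $i\le n$. Both $\phi_n$ and $\varphi_X$ are then Lipschitz with constant $L=Q(n^{-3})=O(\log n)$, and $L\ge1$.

Let $\rho=n^{-1/(4d(d+2))}$, and cut $\R^d$ into cubes of side $\rho^{d+2}=n^{-1/(4d)}$. By Hoeffding's inequality, eventually the numbers of $U_j$ and of $V_i$ in each cube are within $\sqrt n\log n$ of their mean. It follows that the $U_j$ can be matched to the $V_i$ with average distance at most $C\rho^{d+2}$. It also follows that each ball of radius $\rho$ centred in $\bar B$ contains at least $cn\rho^d$ reference points.

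The function $F(u,x)=\phi_n(u)+\phi_n^*(x)-\ip ux$ is nonnegative, vanishes at each $(V_i,X_i)$, and is $2L$-Lipschitz in $u$ when $|x|\le L$. The optimal matching minimises its sum, so
\[
\sum_jF(U_j,T_X(U_j))\le CLn\rho^{d+2}.
\]
Only $o(n\rho^d)$ terms can exceed $\rho$. Hence every $z\in\bar B$ is within $\rho$ of some $U_j$ with $F(U_j,T_X(U_j))\le\rho$. For this $j$ and any $h$,
\[
\phi_n(U_j+h)-\phi_n(U_j)\ge\ip{h}{T_X(U_j)}-\rho\ge\varphi_X(U_j)-\varphi_X(U_j-h)-\rho .
\]
So $f=\varphi_X-\phi_n$ satisfies $f(z+h)-f(z)\le D_h^2\varphi_X(z)+CL\rho$ for all $z\in\bar B$. Summing along a segment divided into $\lceil\rho^{-1/2}\rceil$ equal steps gives $\osc_{\bar B}f\le CL\sqrt\rho$.

Now take any $j$ and let $x=T_X(U_j)$. Outside $B$ the radial slope of $\phi_n$ is $L\ge|x|$, so the supremum defining $\phi_n^*(x)$ is attained in $\bar B$. Since $x\in\partial\varphi_X(U_j)$, it follows that $F(U_j,x)\le\osc_{\bar B}f$. We finish as in the theorem of \citet{BR1965}. Let $v$ minimise $\phi_n(v)-\ip vx+\frac12|v-U_j|^2$. Then $x-T_n(v)=v-U_j$ and
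\[
|v-U_j|^2\le2F(U_j,x)\le CL\sqrt\rho\le n^{-2\gamma}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:OTQQ}
Let $d\ge2$, let $\nu_X$ be spherically symmetric with support $\R^d$, and let $\nu_Y$ be arbitrary. Then $\Delta_n^0\to0$ almost surely if and only if $\nu_Y=\nu_X$ and
\begin{equation}\label{eq:DE}
Q(p^2)-Q(p)\to0\qquad\text{as }p\to0 .
\end{equation}
Moreover, if $\nu_Y=\nu_X$ and $Q(p)=O(\log(1/p))$, then with probability tending to one
\begin{equation}\label{eq:lower}
\Delta_n^0\ge Q(n^{\gamma/4-1})-Q(n^{\gamma/2-1}).
\end{equation}
\end{theorem}

\begin{proof}
Assume first that $\nu_Y=\nu_X$ and that \eqref{eq:DE} holds. By iteration, $Q(p)=o(\log\log(1/p))$ and $Q(p^k)-Q(p)\to0$ for each fixed $k\ge1$. By Lemma~\ref{lem:graph} for both samples, it suffices to show that $T_n(v)-T_n(v')\to0$ uniformly over $|v-v'|\le2n^{-\gamma}$.

On compact subsets of $B$ this follows from the continuity of $T$. Suppose then that $|v|,|v'|\ge1-\eta$, with $\eta$ small. The difference in direction contributes at most $CQ(n^{-3})n^{-\gamma}\to0$. Let $p\ge p'$ be the two arguments of $Q$ in the definition of $T_n$. For large $n$ we have $p\le d\eta$ and $p-p'\le2dn^{-\gamma}$. If $p\ge4dn^{-\gamma}$, then $p'\ge p/2\ge p^{4/\gamma}$. Otherwise $p'\ge n^{-3}\ge p^{4/\gamma}$. The difference in norm is thus at most $\sup_{p\le d\eta}\{Q(p^{4/\gamma})-Q(p)\}$, which tends to zero with $\eta$. This proves sufficiency.

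We next prove \eqref{eq:lower}. Let $Z=T_X(U_j)$ be an $X_i$ of largest norm, and let $Z'=T_Y(U_j)$. With probability tending to one, $|Z|\ge Q(n^{\gamma/4-1})$. If also $|Z'|>Q(n^{\gamma/2-1})$, then both norms are large, and Lemma~\ref{lem:graph} gives $|\hat Z-\hat Z'|\le Cn^{-\gamma}$. Given $Z$, the expected number of $Y_i$ with norm above $Q(n^{\gamma/2-1})$ and direction this close to $\hat Z$ is at most $Cn^{\gamma/2-\gamma(d-1)}$, by spherical symmetry. This tends to zero because $d\ge2$, and \eqref{eq:lower} follows.

Finally, suppose that $\Delta_n^0\to0$. The two samples can then be matched with vanishing maximal distance. Hence $\nu_Y=\nu_X$ and $\max_i|X_i|-\max_i|Y_i|\to0$. With probability bounded below, $\max_i|X_i|\ge Q(1/(2n))$ and $\max_i|Y_i|\le Q(1/n)$. Thus $Q(1/(2n))-Q(1/n)\to0$, which gives $Q(p)=O(\log(1/p))$.

The right side of \eqref{eq:lower} must therefore tend to zero. Let $k=(1-\gamma/3)/(1-\gamma/2)>1$. For small $p$, the largest $n$ with $n^{\gamma/2-1}\ge p$ satisfies $n^{\gamma/4-1}\le p^k$. So $Q(p^k)-Q(p)\to0$, and finitely many iterations give \eqref{eq:DE}.
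\end{proof}

\section{Concentration of the complete EOT plots}\label{sec:EOT}

Regularisation leaves the condition for the potential plot unchanged. For the Q-Q plot, it replaces \eqref{eq:DE} by a moment condition, valid for all distributions.

\begin{theorem}\label{thm:EOT}
Let $\veps>0$ and let $\nu_X,\nu_Y$ be arbitrary distributions on $\R^d$, $d\ge1$.
\begin{itemize}
\item[(i)] $\Gamma_n^\veps\to0$ almost surely if and only if $\nu_X=\nu_Y\in\cP_{(d+1)/2}$.
\item[(ii)] $\Delta_n^\veps\to0$ almost surely if and only if $\nu_X=\nu_Y\in\cP_{(d+3)/2}$.
\end{itemize}
In each case, if either distribution lacks the stated moment, the deviation has infinite upper limit almost surely.
\end{theorem}

\begin{proof}
Dividing the observations by $\veps$, we may assume $\veps=1$.

\medskip
\emph{Step 1: both plots need the moment of order $q$.} Suppose that the distributions are not both in $\cP_q$. Condition on the observations, take the subsequence of Lemma~\ref{lem:kesten} with $p=q$, put $x=X_n$, and work on $E_n(\hat x)$. Let
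\[
\chi(u)=\log\sum_{i<n}e^{\ip{u}{X_i}-b_i},\qquad\text{so that}\qquad\nabla\chi(U_j)=\frac{\sum_{i<n}P_{ji}X_i}{1-P_{jn}} .
\]
At most one index has $P_{jn}>1/2$, and $|\nabla\chi|\le L$ everywhere. Jensen's inequality then gives $\sum_j|\nabla\chi(U_j)|^q\le3L^q$. It also gives $\sum_j|T^1_Y(U_j)|^q\le L^q$. So Lemma~\ref{lem:outlier} applies to both $\chi$ and $\varphi_Y^1$.

The odds $o_j=P_{jn}/(1-P_{jn})$ equal $e^{\ell_j-b_n}$, with $\ell_j$ defined from $\chi$. Put $\Lambda=|x|\omega$, which tends to infinity. Both parts of the lemma give
\[
\frac1{1+o_1}=\sum_{j\ge2}P_{jn}\le o_1\sum_{j\ge2}e^{-|x|s_j/4}\le Co_1e^{-\Lambda/2}.
\]
Hence $\log(1+o_1)\ge\Lambda/4-C$. In particular, eventually $P_{1n}\ge1/2$ and $o_2\le1$. It follows that $|T^1_X(U_1)|\ge|x|/2-L$, whereas $|T_Y^1(U_1)|\le L$. Also $\varphi^1_X(U_j)=\chi(U_j)+\log(1+o_j)$ and $L\omega\ge1$, so
\[
(\varphi^1_X-\varphi^1_Y)(U_1)-(\varphi^1_X-\varphi^1_Y)(U_2)\ge L\omega\Big(\frac{|x|}{4L}-C\Big)\to\infty .
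\]
By Remark~\ref{rem:01}, both deviations have infinite upper limit.

\medskip
\emph{Step 2: uniform bounds.} Let $\nu_X\in\cP_q$. Write $\mu_n,\nu_n$ for the empirical measures of the $U_j$ and the $X_i$. Let $\varphi_n=\varphi_X^1$, normalised by $\int e^{-\varphi_n}d\mu_n=1$. If $\psi_n$ is defined by the first identity below, then the second also holds:
\begin{equation}\label{eq:schr}
e^{\psi_n(x)}=\int e^{\ip ux-\varphi_n(u)}\,d\mu_n(u),\qquad e^{\varphi_n(u)}=\int e^{\ip ux-\psi_n(x)}\,d\nu_n(x).
\end{equation}
The function $\psi_n$ is $1$-Lipschitz and vanishes at $0$. For $u\in\bar B$, the second integrand therefore lies between $e^{-2|x|}$ and $e^{2|x|}$.

By Lemma~\ref{lem:filled}(ii), almost surely for large $n$,
\begin{equation}\label{eq:capcount}
\mu_n\big(\cC(\hat X_i,1/|X_i|)\big)\ge c|X_i|^{-q}\qquad\text{whenever }i\le n,\ |X_i|\ge1 .
\end{equation}
Let $M_n=\max_j\varphi_n(U_j)$. Restricting the first integral in \eqref{eq:schr} to this cap gives
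\[
e^{|X_i|-\psi_n(X_i)}\le Ce^{M_n}(1+|X_i|)^q .
\]
The same bound is immediate when $|X_i|<1$. Evaluate the second identity at a reference point where $M_n$ is attained. For every $R$ we obtain
\[
e^{M_n}\le e^{2R}+Ce^{M_n}\int_{|x|>R}(1+|x|)^q\,d\nu_n(x).
\]
For a large fixed $R$, the strong law makes the last term eventually at most $e^{M_n}/2$. So $M_n$ is bounded above. Consequently, for large $n$,
\begin{equation}\label{eq:envelope}
e^{|X_i|-\psi_n(X_i)}\le C(1+|X_i|)^q\quad(i\le n),\qquad\sup_{\bar B}|\varphi_n|\le C .
\end{equation}

\medskip
\emph{Step 3: convergence on the closed ball.} Any subsequence has a further subsequence along which $\psi_n\to\psi$ locally uniformly. The first bound in \eqref{eq:envelope} passes to $\psi$ on the support of $\nu_X$, in which the observations are dense. By the strong law, $(1+|x|)^q$ is uniformly integrable with respect to $(\nu_n)$. Cutting off the second integral in \eqref{eq:schr} at a large radius therefore shows that
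\[
e^{\varphi_n(u)}\to e^{\varphi(u)}:=\int e^{\ip ux-\psi(x)}\,d\nu_X(x)\qquad\text{uniformly on }\bar B .
\]
So $\varphi_n\to\varphi$ uniformly on $\bar B$, and $e^{\psi(x)}=\int e^{\ip ux-\varphi(u)}d\mu(u)$. If $\nu_X\in\cP_{q+1}$, the same argument with an extra factor $x$ shows that $\nabla\varphi_n$ also converges uniformly on $\bar B$.

The limit depends only on $\nu_X$. Indeed, suppose that $(\varphi,\psi)$ and $(\varphi',\psi')$ solve the two limiting equations, with $\varphi,\varphi'$ bounded and $\psi(0)=\psi'(0)=0$. Then $\xi=e^{\ip ux-\varphi-\psi}$ and the analogous $\xi'$ are densities of couplings of $\mu$ and $\nu_X$. The function $\log(\xi/\xi')$ is a bounded function of $u$ plus a bounded function of $x$. Hence
\[
\int(\xi-\xi')\log(\xi/\xi')\,d(\mu\otimes\nu_X)=0 .
\]
So $\xi=\xi'$ almost everywhere, and the normalisation gives $\varphi=\varphi'$.

Conversely, $\varphi$ determines $\psi$, and $e^\varphi$ is the Laplace transform of $e^{-\psi}\nu_X$ on $B$. So $\varphi$ determines $\nu_X$. The limiting potentials of the two samples therefore coincide if $\nu_X=\nu_Y$, and differ by a nonconstant smooth function on $B$ otherwise. Since the reference points are dense, this proves (i). It also proves (ii) when both distributions are in $\cP_{q+1}$.

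\medskip
\emph{Step 4: the Q-Q plot needs the moment of order $q+1$.} It remains to treat the case where both distributions are in $\cP_q$ but not both are in $\cP_{q+1}$. Take the subsequence of Lemma~\ref{lem:kesten} with $p=q+1$, and put $x=X_n$. By \eqref{eq:envelope}, $P_{ji}\le C(1+|X_i|)^q/n$, and likewise for the other sample. Hence, for every $j$,
\[
|T^1_X(U_j)-T^1_Y(U_j)|\ge P_{jn}|x|-CL^{q+1}/n .
\]
Let $s_k=1-\ip{U_k}{\hat x}$. By \eqref{eq:capcount}, some $j$ has $s_j\le1/|x|$. Since $\varphi_n$ is bounded, $P_{jn}\ge c/\sum_ke^{-|x|s_k}$ for this $j$. Given the observations, \eqref{eq:cap} and Markov's inequality show that the sum is at most $Cn|x|^{-q}$ with probability at least $1/2$. On this event, for large $n$,
\[
\Delta_n^1\ge\frac{c|x|^{q+1}-CL^{q+1}}{n}\to\infty ,
\]
because $L^{q+1}\ge n$ and $|x|/L\to\infty$. Remark~\ref{rem:01} completes the proof.
\end{proof}

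\section{Examples}\label{sec:ex}

In each example both samples have the same distribution.

\subsection{Example: Gaussian samples}

For the standard Gaussian distribution, both potential plots and the EOT Q-Q plot concentrate. Here $Q(p)\sim\sqrt{2\log(1/p)}$. For $d\ge2$, \eqref{eq:lower} therefore gives $\Delta_n^0\ge c\sqrt{\log n}$ with probability tending to one. This is the order of the largest observation itself.

Condition \eqref{eq:DE} is much stronger than the condition $Q(p/2)-Q(p)\to0$ for stability of sample maxima \citep{Gnedenko1943}, which the Gaussian satisfies. If the radial tail equals $\exp(-\exp(t^a))$ for large $t$, then \eqref{eq:DE} holds exactly when $a>1$.

\subsection{Example: Heavy tails}

For the multivariate Student distribution with $r$ degrees of freedom, the potential plots concentrate exactly when $r>(d+1)/2$, and the EOT Q-Q plot exactly when $r>(d+3)/2$. For the value $r=3.2$ used by \citet{SKV2024}, these conditions read $d\le5$ and $d\le3$. For three independent Pareto coordinates of index $3$, another of their examples, the potential plots concentrate but the EOT Q-Q plot does not.

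\subsection{Example: An unbounded population potential}

Let $d\ge2$, and let $\nu$ be carried by a half-line from the origin, with $\nu(|x|>t)=(t\log t)^{-q}$ for large $t$. Then $\nu\in\cP_q$, so the complete OT potential plot concentrates. However, $\{|\nabla\varphi_\nu|>t\}$ is a cap whose depth is of order $1/(t\log t)$, by \eqref{eq:cap}. This is not integrable in $t$, so $\varphi_\nu$ is unbounded. The two empirical potentials become uniformly close to each other on $B$, although each is at infinite uniform distance from $\varphi_\nu$.

\section{Conclusion}\label{sec:concl}

Once no point is removed, equality of the distributions no longer guarantees that a transport-based plot approaches the diagonal. The additional requirement is exactly a moment of order $(d+1)/2$ for the two potential plots, and of order $(d+3)/2$ for the EOT Q-Q plot. When the requirement fails, points far from the diagonal keep appearing even for equal distributions. For the OT Q-Q plot this already happens with Gaussian data.

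Three limitations remain. The criterion for the OT Q-Q plot is proved only for spherically symmetric distributions with full support. The necessity statement in Theorem~\ref{thm:OTpot} concerns the supremum over dual solutions, and leaves open whether a particular selection rule can do with fewer moments. Finally, the regularisation parameter is fixed, and we have not studied the transition between the two Q-Q criteria as it tends to zero with $n$.

\begin{thebibliography}{99}

\bibitem[Bouchitt\'e et~al.(2007)]{BJR2007}
G.~Bouchitt\'e, C.~Jimenez and M.~Rajesh. A new $L^\infty$ estimate in optimal mass transport. \emph{Proc. Amer. Math. Soc.}, 135:3525--3535, 2007.

\bibitem[Brenier(1991)]{Brenier1991}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Br{\o}ndsted and Rockafellar(1965)]{BR1965}
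A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.

\bibitem[Chernozhukov et~al.(2017)]{Chernozhukov2017}
V.~Chernozhukov, A.~Galichon, M.~Hallin and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.}, 45:223--256, 2017.

\bibitem[Delalande and M\'erigot(2023)]{DM2023}
A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem[Dhar et~al.(2014)]{Dhar2014}
S.~Dhar, B.~Chakraborty and P.~Chaudhuri. Comparison of multivariate distributions using quantile--quantile plots and related tests. \emph{Bernoulli}, 20:1484--1506, 2014.

\bibitem[Easton and McCulloch(1990)]{Easton1990}
G.~S. Easton and R.~E. McCulloch. A multivariate generalization of quantile-quantile plots. \emph{J. Amer. Statist. Assoc.}, 85:376--386, 1990.

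\bibitem[Ford(2026)]{Ford2026}
W.~Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.

\bibitem[Ghosal et~al.(2022)]{GNB2022}
P.~Ghosal, M.~Nutz and E.~Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.}, 283, 2022. arXiv:2106.03670.

\bibitem[Ghosal and Sen(2022)]{Ghosal2022}
P.~Ghosal and B.~Sen. Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. \emph{Ann. Statist.}, 50:1012--1037, 2022.

\bibitem[Gnedenko(1943)]{Gnedenko1943}
B.~Gnedenko. Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.}, 44:423--453, 1943.

\bibitem[Goldfeld et~al.(2024)]{Goldfeld2024}
Z.~Goldfeld, K.~Kato, G.~Rioux and R.~Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. \emph{Electron. J. Stat.}, 18, 2024. arXiv:2207.08683.

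\bibitem[Goldman et~al.(2018)]{GHO2018}
M.~Goldman, M.~Huesmann and F.~Otto. A large-scale regularity theory for the Monge--Amp\`ere equation with rough data and application to the optimal matching problem. arXiv:1808.09250, 2018.

\bibitem[Gonz\'alez-Sanz et~al.(2022)]{GLN2022}
A.~Gonz\'alez-Sanz, J.-M. Loubes and J.~Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427, 2022.

\bibitem[Gonz\'alez-Sanz et~al.(2026)]{GMS2026}
A.~Gonz\'alez-Sanz, G.~Mordant and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.

\bibitem[Hallin et~al.(2021)]{Hallin2021}
M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos and C.~Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.}, 49:1139--1165, 2021.

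\bibitem[Kesten(1971)]{Kesten1971}
H.~Kesten. Sums of random variables with infinite expectation (solution to Problem 5716). \emph{Amer. Math. Monthly}, 78:305--308, 1971.

\bibitem[Ma et~al.(2026)]{Ma2026}
Y.~Ma, H.~Liu and W.~Zhuang. Two-sample homogeneity test via entropic optimal transport. arXiv:2606.10767, 2026.

\bibitem[McCann(1995)]{McCann1995}
R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.

\bibitem[Nutz and Wiesel(2023)]{NW2023}
M.~Nutz and J.~Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. \emph{Ann. Probab.}, 51, 2023. arXiv:2201.10059.

\bibitem[Pooladian and Niles-Weed(2021)]{PNW2021}
A.-A. Pooladian and J.~Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004, 2021.

\bibitem[Segers(2022)]{Segers2022}
J.~Segers. Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508, 2022.

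\bibitem[Singha et~al.(2024)]{SKV2024}
S.~Singha, M.~Kratz and S.~Vadlamani. Comparing multivariate distributions: a novel approach using optimal transport-based plots. arXiv:2404.19700, 2024.

\bibitem[Sinkhorn(1964)]{Sinkhorn1964}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879, 1964.

\bibitem[Werenski et~al.(2023)]{Werenski2023}
M.~Werenski, J.~M. Murphy and S.~Aeron. Estimation of entropy-regularized optimal transport maps between non-compactly supported measures. arXiv:2311.11934, 2023.

\end{thebibliography}

\end{document}
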